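# Which Divergences Originate from Model Adequacy Tests? A Classification on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A tubular model adequacy test combines two divergences by minimizing their weighted sum over an intermediate density. We ask when the resulting estimator again minimizes an additive divergence. We answer this for additive divergences with regular (in particular, real analytic) kernels, on a finite sample space with at least five points, for densities near the uniform one. If it happens at two weights, then it happens at all weights. The two divergences are then mutually adjoint up to scale, and are of Bregman or shifted power type. One weight is not enough. It follows that, for $0<\alpha<1$, a generalized $S$-divergence of Ghosh and Basu arises from such a test only when $\gamma=0$, and that repeating the construction yields nothing new after two steps. In the same setting, varying the weight reaches every tolerance level in every finite model only for the $L_2$ and shifted Hellinger distances.

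## 1 Introduction and Preliminaries

Minimum divergence estimation is a standard way of reconciling efficiency with robustness. Most families in use are *additive*: the divergence between densities $g$ and $f$ is a sum or integral of terms $d(g(x),f(x))$. Examples are the power divergences (PD) of Cressie and Read (1984), the density power divergences (DPD) of Basu et al. (1998) and the $S$-divergences (SD) of Ghosh et al. (2017).

Model adequacy tests (MATs) offer a way of deriving such families. A MAT asks whether the true density lies within a tolerance $c$ of a model $\mathcal F$ (Hodges and Lehmann, 1954; Liu and Lindsay, 2009). Let $\mathcal G$ be the class of densities. With a divergence $D_a$ for the test statistic and a divergence $D_b$ for the tube, one solves

$$\min_{p\in\mathcal G,\ f\in\mathcal F}D_a(g,p)\quad\text{subject to}\quad D_b(p,f)\le c.\tag{1}$$

The Lagrangian form of this problem estimates $f$ by minimizing

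$$I_\tau(g,f)=\inf_{p\in\mathcal G}\,[\tau D_a(g,p)+\bar\tau D_b(p,f)],\qquad \bar\tau=1-\tau,\quad 0<\tau<1.\tag{2}$$

For the likelihood divergence (LD) and its adjoint, the Kullback–Leibler divergence (KLD), this gives the generalized Kullback–Leibler (GKL) family of Park and Basu (2003). Ghosh and Basu (2018) started instead from the SD with parameters $(\alpha,\gamma/(1-\alpha))$ and its adjoint. They arrived at the generalized $S$-divergence (GSD)

$$Q_{(\alpha,\gamma,\tau)}(g,f)=\frac{1}{\tau\bar\tau(\alpha-\gamma)}\int\big[\tau g^{1+\alpha}+\bar\tau f^{1+\alpha}-M_\gamma^{1+\alpha}\big]d\mu,\qquad M_\gamma=(\tau g^{1+\gamma}+\bar\tau f^{1+\gamma})^{\frac1{1+\gamma}},\tag{3}$$

with limiting cases defined by continuity, and asked how far the process can be continued.

The expression (3) comes from minimizing over $p$ pointwise. The pointwise minimizer $M_\gamma$ has total mass one only if $\gamma=0$ or $f=g$. When $p$ must be a density, as the null hypothesis requires, a multiplier couples all the sample points, and additivity may be lost. This raises our question: **which model adequacy tests really produce a minimum additive divergence estimator, and which divergences do they produce?**

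Two sufficient conditions are classical. Bregman divergences give the Jensen divergences of Burbea and Rao (1982). Power divergences give a closed form by the identity of Sibson (1969); see also Amari (2007).

The converses that we know of assume much more. Banerjee et al. (2005) and Chodrow (2025) characterize Bregman divergences when the centre is prescribed to be the arithmetic mean. For a single $\phi$-divergence, (2) is the informativity of Csiszár (1972), and Bloedel et al. (2025) observe that it is a posterior-separable cost only in the case of mutual information. That statement concerns the value of the criterion, whereas an estimator is unchanged by monotone transformations, even data-dependent ones. De Ponti (2019) studies the iteration of (2) at $\tau=1/2$ without the mass constraint. Here we allow two unrelated divergences and assume neither homogeneity nor any form for the minimizer.

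Section 2 describes two families of tests that work, and Section 3 proves that there are no others. Section 4 treats the GSD family, Section 5 compares (1) with (2), and Section 6 concludes. For regular kernels on $k\ge5$ cells, and with the local definitions of Section 2.1, our contributions are as follows.

- We classify all tests that generate an additive divergence at two weights, and show that two weights are needed.
- For $0\le\alpha<1$ and $0<\tau<1$, we show that $Q_{(\alpha,\gamma,\tau)}$ comes from such a test exactly when $\alpha=0$ or $\gamma=0$. No SD with $0<\alpha<1$ does.
- We show that no chain of such tests produces more distinct divergences than KLD $\to$ PD $\to$ GSD.
- We determine the tests for which the weights in (2) reach all tolerances in (1), whatever the finite model.

## 2 Two Families of Divergences from Model Adequacy Tests

### 2.1 The Set-up

Fix $k\ge5$. Let $\mathcal G$ be the set of positive probability vectors on $k$ cells, and put $u_0=1/k$. The symbol $\mathcal N$ denotes a sufficiently small neighbourhood of the uniform density, taken convex and invariant under permutations. Variables used as subscripts denote partial derivatives.

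A kernel $a(u,w)$ on $(0,1)^2$ is **regular** if it is real analytic and

$$a(u,u)=0,\qquad (w-u)\,a_w(u,w)>0\ \text{ for }w\ne u,\qquad h_a(u):=a_{ww}(u,u)>0.$$

On the diagonal we then have $a_u=a_w=0$ and $a_{uu}=-a_{uw}=h_a$. An analytic kernel is regular if it vanishes with its gradient on the diagonal and has $a_{uw}<0$ everywhere. This covers all the named families above.

A **regular test** is a pair $(a,b)$ of regular kernels, with

$$D_a(g,p)=\sum_i a(g_i,p_i),\qquad D_b(p,f)=\sum_i b(f_i,p_i).$$

Thus $a=b$ means that the two divergences are mutually adjoint. Multiplying $b$ by a positive constant only relabels the weights and rescales $I_\tau$.

The test **generates** $D(g,f)=\sum_i d(g_i,f_i)$ at the weight $\tau$ if, for some $\mathcal N$ and every $g\in\mathcal N$, the functions $I_\tau(g,\cdot)$ and $D(g,\cdot)$ order $\mathcal N$ in the same way. Equivalently, they give the same estimator in every model contained in $\mathcal N$.

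We shall need only a consequence of this, modelled on the locality axiom of Csiszár (1991). Call $\tau$ **separating** if there is an $\mathcal N$ in which

$$I_\tau(g,f)\le I_\tau(g,f')\iff I_\tau(g,\tilde f)\le I_\tau(g,\tilde f')$$

whenever $f=\tilde f$ and $f'=\tilde f'$ on some block of cells, while $f=f'$ and $\tilde f=\tilde f'$ off that block. In words, the choice between two fits within a block does not depend on what the model prescribes elsewhere. Any weight at which an additive divergence is generated is separating, with no smoothness required of $d$.

Write $L(u,v,w)=\tau a(u,w)+\bar\tau b(v,w)$. Near $(u_0,u_0,u_0)$ we have $L_{ww}>0$ for all $\tau\in[0,1]$, so the equation $L_w=z$ has an analytic solution $w=m(u,v,z)$. Define

$$e(u,v,z)=b_v(v,m),\qquad n(u,v,z)=-\frac{b_{vw}}{L_{ww}}\bigg|_{w=m},\qquad\text{so that}\qquad e_z=-n,\quad m_v=\bar\tau n.\tag{4}$$

**Lemma 2.1.** *There is an $\mathcal N$, independent of $\tau$, such that for $g,f\in\mathcal N$ the infimum in (2) is attained only at $p_i=m(g_i,f_i,z)$, where $z$ is determined by $\sum p_i=1$. The quantities $p$, $z$ and $I_\tau$ are analytic in $(\tau,g,f)$, up to and including $\tau=0,1$. The differential of $I_\tau$ in $f$ is $\bar\tau\sum_i e(g_i,f_i,z)\,df_i$.*

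*Proof.* Compare $p$ with the competitors $g$ and $f$. For $\tau\ge1/2$ we need only consider $p$ with $D_a(g,p)\le D_b(g,f)$, and for $\tau\le1/2$ only $p$ with $D_b(p,f)\le D_a(g,f)$. The kernels increase as $w$ moves away from the diagonal. Hence, for small $\mathcal N$, all such $p$ lie inside a small box about the uniform density, on which the objective is strictly convex. The Lagrange condition, the implicit function theorem and the envelope theorem give the assertions. ∎

### 2.2 Bregman and Shifted Power Tests

Let $\ell$ be a positive analytic function on $(0,1)$ and let $\kappa\in\mathbb R$. Choose an increasing $\Phi$ with $\Phi''/\Phi'=\kappa/\ell$, and define

$$a_{\ell,\kappa}(u,w)=\int_u^w\frac{\Phi(t)-\Phi(u)}{\ell(t)\Phi'(t)}\,dt.\tag{5}$$

This kernel $a$ is regular, has $h_a=1/\ell$, and satisfies

$$\ell(w)\,a_w=w-u-\kappa a,\qquad\qquad -a_{uw}=\frac{\Phi'(u)}{\ell(w)\Phi'(w)}.\tag{6}$$

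The first equation in (6), together with $a(u,u)=0$, determines it.

Take $a=b=a_{\ell,\kappa}$ and let $M=\Phi^{-1}(\tau\Phi(u)+\bar\tau\Phi(v))$. Since $L_w=a_w(M,w)$, we have

$$L(u,v,w)=\tau\bar\tau\,d_\tau(u,v)+a(M,w),\qquad d_\tau(u,v):=\frac{L(u,v,M)}{\tau\bar\tau}.\tag{7}$$

If $\kappa=0$, then $a$ is the Bregman kernel of a function $\varphi$ with $\varphi''=1/\ell$. If $\kappa\neq0$, we can evaluate (6) at $w=M$. Therefore

$$\tau\bar\tau\,d_\tau(u,v)=\begin{cases}\tau\varphi(u)+\bar\tau\varphi(v)-\varphi(\tau u+\bar\tau v),&\kappa=0,\\ (M-\tau u-\bar\tau v)/\kappa,&\kappa\ne0.\end{cases}\tag{8}$$

In both cases $\partial_vd_\tau=a_u(v,M)/\tau$ and $M_u=\tau\Phi'(u)/\Phi'(M)$, so

$$-\partial_u\partial_v d_\tau=\frac{\Phi'(u)\Phi'(v)}{\ell(M)\Phi'(M)^2}.\tag{9}$$

Put $J_\tau(g,f)=\sum_i d_\tau(g_i,f_i)$. Divergences of the form (8) appear in Zhang (2004); see also Nielsen (2020).

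We call $(\ell,\kappa)$ **admissible** if $\kappa=0$ (*Bregman type*) or if $\ell(w)=\ell_0+\sigma w$ is affine (*shifted power type*). In the second case $\Phi$ is a power or logarithm of $\ell$, or an exponential. The same functions occur in Pollak's (1971) description of additive utilities with linear Engel curves. The next theorem records the two classical identities, the second with a shift.

**Theorem 2.2.** *If $(\ell,\kappa)$ is admissible, the test $a=b=a_{\ell,\kappa}$ generates $J_\tau$ at every weight $\tau$. More precisely:*

1. *If $\kappa=0$, then $I_\tau=\tau\bar\tau J_\tau$ on $\mathcal G\times\mathcal G$.*
2. *If $\kappa\ne0$, let $\Lambda=k\ell_0+\sigma$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=(1+\sigma s)^{\kappa/\sigma-1}$, read as $\exp(\kappa s)$ when $\sigma=0$. Then*
$$I_\tau=\tau\bar\tau J_\tau+\Lambda\,\psi(\kappa\tau\bar\tau J_\tau/\Lambda)\tag{10}$$
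*for $g,f$ in an $\mathcal N$ independent of $\tau$. If $\kappa\ell_0\le0$, this holds for all $g,f\in\mathcal G$.*

*Proof.* By (7) we must minimize $\sum_i a(M_i,p_i)$, where $M_i=M(g_i,f_i)$. If $\kappa=0$, then $(M_i)$ is a density and the minimum is zero.

If $\kappa\ne0$, then (6) gives $1+\kappa a_u=\Phi'(u)/\Phi'(w)$, and so $a_{uu}=\Phi'(u)/(\ell(u)\Phi'(w))$. Integrating twice in $u$ shows that $a(u,w)=\ell(w)\psi((u-w)/\ell(w))$. Every density $p$ has $\sum_i\ell(p_i)=\Lambda$. Jensen's inequality and (8) therefore give

$$\sum_i a(M_i,p_i)\ge\Lambda\psi(s),\qquad s=\frac{\sum_i M_i-1}{\Lambda}=\frac{\kappa\tau\bar\tau J_\tau}{\Lambda}.$$

Equality holds at $p_i=(M_i-\ell_0s)/(1+\sigma s)$. These numbers sum to one, and $1+\sigma s=\sum_i\ell(M_i)/\Lambda>0$. They are positive near the uniform density, and always positive if $\kappa\ell_0\le0$. Finally, the right side of (10) is strictly increasing in $J_\tau\ge0$. ∎

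**Table 1.** Some admissible tests and the divergences that they generate.

| $\ell(w)$ | $\kappa$ | $D_a(g,p)$ | $J_\tau(g,f)$ |
|---|---|---|---|
| arbitrary | $0$ | Bregman divergence | Jensen divergence |
| $w$ | $0$ | LD | GKL |
| $w^{1-\alpha}/(1+\alpha)$ | $0$ | DPD with parameter $\alpha$ | $Q_{(\alpha,0,\tau)}(g,f)$ |
| $w$ | $-1$ | KLD | PD with parameter $-\bar\tau$ |
| $w$ | $\gamma$ | PD with parameter $\gamma$ | $Q_{(0,\gamma,\tau)}(g,f)$ |
| $w+\epsilon$ | $\gamma$ | the same PD between $g+\epsilon$ and $p+\epsilon$ | $Q_{(0,\gamma,\tau)}(g+\epsilon,f+\epsilon)$ |

## 3 Characterization of the Tests That Generate Divergences

Our main result is the converse of Theorem 2.2.

**Theorem 3.1.** *For a regular test $(a,b)$ on $k\ge5$ cells, the following are equivalent.*

1. *Two distinct weights in $(0,1)$ are separating.*
2. *The test generates an additive divergence at every weight in $(0,1)$.*
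3. *After multiplying $b$ by a positive constant, $a=b=a_{\ell,\kappa}$ on $(0,1)^2$ for an admissible pair $(\ell,\kappa)$.*

We already have $3\Rightarrow2\Rightarrow1$. To prove $1\Rightarrow3$, we attach a constant $\kappa$ to each separating weight. The main difficulty is to show that the two constants agree.

### 3.1 Consequences of One Separating Weight

**Lemma 3.2.** *If $\tau$ is separating, then $h_a/h_b$ is constant. Suppose that $b$ has been scaled so that $h_a=h_b$. Then there is a constant $\kappa$ such that, at $z=0$ and for $(u,v)$ near $(u_0,u_0)$,*

$$n=1+\kappa e,\qquad\qquad m-\tau u-\bar\tau v=\kappa L(u,v,m).\tag{11}$$

*If $\kappa\ne0$, there are also analytic functions $\nu_0,\nu_1$, with $\nu_1(0)=\kappa$, such that near $(u_0,u_0,0)$*

$$n(u,v,z)=\nu_0(z)+\nu_1(z)\,e(u,v,z).\tag{12}$$

*Proof.* Write $e_i,n_i$ for the values at $(g_i,f_i,z)$. On the plane in which only $f_1,f_2,f_3$ vary, the gradient of $I_\tau$ is $\bar\tau\xi$, where $\xi=(e_1-e_3,\ e_2-e_3)$. Replace $(f_4,f_5)$ by $(f_4+t,f_5-t)$, and call the resulting vector $\xi(t)$. By separation, the level sets in the plane do not change with $t$. If $\xi(0)\ne0$, the level set is a smooth curve, and both gradients annihilate its tangent. So in all cases

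$$\det(\xi(0),\xi(t))=0.\tag{13}$$

This is the only use of separation in the proof of Theorem 3.1.

The vector $\xi$ depends on $t$ only through $z$, and by (4)

$$\frac{dz}{dt}=-\bar\tau\,\frac{n_4-n_5}{\sum_i m_z(g_i,f_i,z)}.$$

Differentiating (13) at $t=0$ gives $(n_4-n_5)\Delta=0$, where $\Delta$ is the determinant with rows $(1,e_i,n_i)$, $i=1,2,3$. By analyticity, one of the two factors vanishes identically on $\mathcal N\times\mathcal N$.

Suppose first that $n_4\equiv n_5$. By symmetry all the $n_i$ agree, so $z$ does not depend on $f$. Since $z=0$ at $f=g$, we get $z\equiv0$. The pairs $(g_4,f_4)$ and $(g_5,f_5)$ vary freely, so $n(u,v,0)$ is constant.

Otherwise $\Delta\equiv0$. At a point where $n_4\ne n_5$, the map $(g,f)\mapsto(g_1,f_1,g_2,f_2,g_3,f_3,z)$ is a submersion. Hence $\Delta$, regarded as an analytic function of these seven free variables on a box, vanishes on an open set and therefore everywhere. The function $e(\cdot,\cdot,0)$ is not constant, because $e_u=-\tau a_{uw}b_{vw}/L_{ww}\ne0$. Fixing two rows of $\Delta$ at points where it takes different values gives (12).

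In both cases $n=\nu+\kappa e$ at $z=0$ for constants $\nu$ and $\kappa$, and $\kappa=0$ in the first case. Taking $u=v$ gives $h_b/(\tau h_a+\bar\tau h_b)=\nu$. Thus $h_a/h_b$ is constant, and $\nu=1$ for the rescaled test.

At $z=0$ we now have $m_v=\bar\tau(1+\kappa e)$ and $\partial_v[L(u,v,m)]=\bar\tau e$. Integrating from $v=u$ gives the second identity in (11). ∎

### 3.2 A Functional Equation

**Lemma 3.3.** *Let $\sigma\in\mathbb R$, and let $X(x)$ and $Y(y)$ be analytic near $0$ with $X(0)=Y(0)=1$. Put*

$$R_\tau(x,y)=\frac{\sigma N+\tau XY'+\bar\tau YX'}{N^2},\qquad N=\tau X+\bar\tau Y.\tag{14}$$

*Let $\tau_1\ne\tau_2$ lie in $(0,1)$. Suppose that $R_{\tau_1}$ is a function of $\tau_1x+\bar\tau_1y$ with $R_{\tau_1}(0,0)\ne0$, and that $R_{\tau_2}$ is constant on the line $\tau_2x+\bar\tau_2y=0$. Then $X'(0)=Y'(0)$.*

*Proof.* **Step 1: one function is constant.** Suppose $Y\equiv1$. Restricting to the line $\tau_jx+\bar\tau_jy=0$ gives

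$$\bar\tau_jX'=R_{\tau_j}(0,0)\,(\tau_jX+\bar\tau_j)^2-\sigma(\tau_jX+\bar\tau_j),\qquad j=1,2.$$

If $X$ is not constant, both equations express $X'$ as the same polynomial in $X$, of degree at most two. This polynomial has the distinct zeros $-\bar\tau_j/\tau_j$, with slopes $-\sigma\tau_j/\bar\tau_j$ there. The two slopes must be opposite, so $\sigma=0$. The polynomial then has two double zeros and vanishes, a contradiction. Hence $X$ is constant and the conclusion holds.

The case $X\equiv1$ is symmetric. From now on neither function is constant.

**Step 2: reduction to Riccati equations.** For a weight $\tau$, set $G(s)=\tau X(s/\tau)$ and $H(t)=\bar\tau Y(t/\bar\tau)$. Then $N=G+H$ and $R_\tau=(\sigma N+GH'+HG')/N^2$. The equation $(\partial_s-\partial_t)R_\tau=0$ reads

$$(G+H)(HG''-GH'')=(G'-H')\,[\sigma(G+H)+2(GH'+HG')].\tag{15}$$

It holds for all small $s,t$ when $\tau=\tau_1$, and on the line $s+t=0$ when $\tau=\tau_2$.

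Take $\tau=\tau_1$ and put $E=-H$. On intervals where $G'$ and $H'$ do not vanish, write $G'=\phi(G)$ and $H'=\chi(E)$. Then (15) becomes an identity in the independent variables $G$ and $E$:

$$(G-E)(G\chi\chi'-E\phi\phi')=(\phi-\chi)\,[\sigma(G-E)+2(G\chi-E\phi)].\tag{16}$$

Applying $\partial_G^3\partial_E^3$ leaves

$$(G\phi)'''\chi'''+\phi'''(E\chi)'''=0.$$

If $\chi'''\not\equiv0$, it follows that $(G-r)\phi$ is a polynomial of degree at most two, for some constant $r$. For fixed $E\ne0,r$, equation (16) is then an identity between rational functions of $G$. A pole of $\phi$ at $r$ would give a pole of order three on the left and of order at most two on the right. So $\phi$ is affine in this case.

In every case, therefore, one of $\phi,\chi$ is a polynomial of degree at most two. Equation (16) is polynomial in the corresponding variable and extends to all its values. Setting $G=E$ gives $E(\phi-\chi)^2=0$, so $\phi$ and $\chi$ are the same polynomial. By analytic continuation, near $0$,

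$$G'=r_0+r_1G+r_2G^2,\qquad H'=r_0-r_1H+r_2H^2.$$

Substitution gives $R_{\tau_1}=(\sigma+r_0+r_2GH)/(G+H)$ and reduces (15) to

$$r_1r_2\,GH-r_2(\sigma+2r_0)(G-H)-r_1(\sigma+r_0)=0.$$

All three coefficients must vanish. If $r_2=0$, then $R_{\tau_1}(0,0)\ne0$ forces $r_1=0$. Hence $X'=Y'=r_0$, as required.

**Step 3: the second weight excludes $r_2\ne0$.** If $r_2\neq0$, then $r_1=0$ and $r_0=-\sigma/2$. Now form $G$ and $H$ with the weight $\tau_2$. They satisfy

$$G'=\beta G^2-\frac\sigma2,\qquad H'=\tilde\beta H^2-\frac\sigma2,\qquad \beta=r_2\frac{\tau_1^2}{\tau_2^2},\quad \tilde\beta=r_2\frac{\bar\tau_1^2}{\bar\tau_2^2}.$$

The numbers $\beta$ and $\tilde\beta$ are different and have the same sign. In particular $W:=GH(\beta G+\tilde\beta H)\ne0$. Direct substitution gives $R_{\tau_2}=(W+\sigma N/2)/N^2$, and the difference between the two sides of (15) is

$$2GH(\beta-\tilde\beta)(W-\sigma N/2).$$

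On the line $s+t=0$ we thus have $W=\sigma N/2$. It follows that $\sigma\ne0$ and that $R_{\tau_2}=\sigma/N$ there. So $N$ and $W$ are both constant on the line. With $H=N-G$, however, $W$ is a cubic in $G$ with leading coefficient $\tilde\beta-\beta\ne0$. Hence $G$ is constant, a contradiction. ∎

### 3.3 Proof of Theorem 3.1

Scale $b$ so that $h_a=h_b=1/\ell$. Let $\tau_1\neq\tau_2$ be separating, and let $\kappa_1,\kappa_2$ be their constants from Lemma 3.2.

**Step 1: new coordinates.** For fixed $w$, use $x=a_w(u,w)$ and $y=b_w(v,w)$ as local coordinates in place of $u$ and $v$. Then $z=\tau x+\bar\tau y$. Write

$$w-u=U(x,w)=\sum_{j\ge1}U_j(w)x^j,\qquad a(u,w)=A(x,w)=\sum_{j\ge2}A_j(w)x^j.$$

Define $V(y,w)$ and $B(y,w)$ in the same way from $w-v$ and $b$. We have $U_1=V_1=\ell$. The chain rule gives

$$a_u=-\frac{A_x}{U_x},\qquad a_{uw}=-\frac1{U_x},\qquad a_{ww}=\frac{1-U_w}{U_x},\qquad A_x(1-U_w)=(x-A_w)U_x.\tag{17}$$

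The coefficient of $x^{j-1}$ in the last identity is

$$jA_j=(j-1)U_{j-1}+\sum_{i=2}^{j-1}\big[\,iA_iU'_{j-i}-(j-i)A_i'U_{j-i}\big].\tag{18}$$

The same relations hold for $V$ and $B$. In particular $A_2=B_2=\ell/2$.

The second identity in (11) says that $\tau(U-\kappa A)+\bar\tau(V-\kappa B)=0$ when $\tau x+\bar\tau y=0$. Comparing coefficients, we obtain for $j\ge2$

$$U_j-\kappa_iA_j=(-\tau_i/\bar\tau_i)^{j-1}\,(V_j-\kappa_iB_j),\qquad i=1,2.\tag{19}$$

Since $\tau_1\ne\tau_2$, this is a nonsingular linear system for $(U_j,V_j)$.

**Step 2: equal constants determine the kernels.** Suppose $\kappa_1=\kappa_2=\kappa$. Then (19) gives $U_j=\kappa A_j$ and $V_j=\kappa B_j$ for all $j\ge2$. Thus $U-\kappa A=\ell x$ and $V-\kappa B=\ell y$. Both kernels therefore satisfy the first equation in (6), near $(u_0,u_0)$ and hence everywhere. So $a=b=a_{\ell,\kappa}$.

This completes the proof when $\kappa_1=\kappa_2=0$. In the remaining case we may assume $\kappa_1\ne0$. We must show that $\ell$ is affine and that $\kappa_2=\kappa_1$.

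**Step 3: $\ell$ is affine.** Apply (12) at the weight $\tau_1$ with $v=w$. Then $y=0$ and $e=0$, so

$$(\tau_1\,\ell\, a_{ww}+\bar\tau_1)^{-1}=\nu_0(\tau_1x).$$

Hence $\ell a_{ww}$ depends on $x$ alone. By (17),

$$\ell a_{ww}=1-(\ell'+2U_2/\ell)\,x+O(x^2).$$

The system (19) with $j=2$ shows that $U_2/\ell$ is constant. Therefore $\ell'$ equals a constant $\sigma$.

**Step 4: the constants agree.** By induction using (18) and (19), all the functions $U_j,V_j,A_j,B_j$ are now constant multiples of $\ell$. Write $V=\ell(w)\hat V(y)$. By (17), the quantities

$$\ell a_{ww}=X(x),\qquad \ell b_{ww}=Y(y)=\frac{1-\sigma\hat V}{\hat V'},\qquad b_v=Z(y)$$

do not depend on $w$, and $X(0)=Y(0)=1$.

Differentiating $b_v=Z(b_w)$ in $w$ gives $b_{vw}=Z'b_{ww}$. Since $\ell b_{vw}=-1/\hat V'$, we get $Z'=-1/(1-\sigma\hat V)$, and hence $Z''=\sigma Z'/Y$. At any weight $\tau$, definition (4) becomes

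$$e=Z,\qquad n=-\frac{Z'Y}{\tau X+\bar\tau Y}.$$

The operator $\mathcal L=\tau\partial_y-\bar\tau\partial_x$ annihilates $z$. It satisfies

$$\mathcal Le=\tau Z'\ne0,\qquad \mathcal Ln=-\tau Z'R_\tau,$$

with $R_\tau$ as in (14). Applying $\mathcal L$ to (12) gives $R_{\tau_1}=-\nu_1(z)$. Applying it to the first identity in (11) gives $R_{\tau_2}=-\kappa_2$ on the line $z=0$.

Lemma 3.3 now yields $X'(0)=Y'(0)$. Since

$$-\kappa_i=R_{\tau_i}(0,0)=\sigma+\tau_iY'(0)+\bar\tau_iX'(0),$$

we conclude that $\kappa_1=\kappa_2$. ∎

**Remark 3.1 (One weight is not enough).** Let $a=b=\cosh(u-w)-1$. At $\tau=1/2$ the cellwise minimizer is the density $(g+f)/2$, so $I_{1/2}$ is additive. But $-a_{uw}=\cosh(u-w)$ does not have the product form in (6).

If the kernels need only be defined near the diagonal, then every regular kernel $d$ can be obtained at any single weight. Put

$$a(u,w)=\frac1\tau\int_w^u d_u\Big(t,\frac{w-\tau t}{\bar\tau}\Big)dt,\qquad b(v,w)=\frac1{\bar\tau}\int_w^v d_v\Big(\frac{w-\bar\tau t}{\tau},t\Big)dt.$$

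These kernels are regular near the diagonal, with $h_a=h_b=h_d/(\tau\bar\tau)$. On the plane $w=\tau u+\bar\tau v$ we have $L=d$ and $\tau a_u=d_u$. Differentiating the first identity in $u$ gives $L_w=0$. With $p$ confined near the uniform density, we therefore get $I_\tau=\sum_i d(g_i,f_i)$.

## 4 Consequences for the Generalized $S$-Divergence Family

In view of Remark 3.1, we say that a divergence **originates from a MAT** if it is generated, at some weight in $(0,1)$, by a regular test with at least two separating weights. We first note that a generated divergence is unique up to scale. All gradients below are taken in $f$, along the simplex.

**Lemma 4.1.** *Let $d$ and $q$ be regular kernels. If $\sum d(g_i,f_i)$ and $\sum q(g_i,f_i)$ have parallel gradients for all $g,f\in\mathcal N$, then $q$ is a constant multiple of $d$. This holds in particular if the two sums order $\mathcal N$ in the same way for each $g\in\mathcal N$.*

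*Proof.* For $f\ne g$, the numbers $d_v(g_i,f_i)$ take both signs, so the gradient is nonzero. Equal orderings therefore imply parallel gradients.

Parallel gradients give $q_v(g_i,f_i)=\rho\,d_v(g_i,f_i)+\rho'$, with $\rho,\rho'$ independent of $i$. Taking $g_3=f_3$ forces $\rho'=0$. The first two cells can still be varied freely, so $q_v/d_v$ is constant. Integrate from the diagonal and use analyticity. ∎

### 4.1 The Members That Originate from a Test

**Theorem 4.2.** *Let $k\ge5$ and $\gamma\in\mathbb R$.*

1. *Every $Q_{(0,\gamma,\tau)}$ with $0<\tau<1$ originates from a MAT. Up to scale, these are the only divergences with regular kernels that originate from a MAT in which $D_a$ or $D_b$ is a $\phi$-divergence.*
2. *For $0<\alpha<1$ and $0\le\tau\le1$, the divergence $Q_{(\alpha,\gamma,\tau)}$ originates from a MAT if and only if $\gamma=0$ and $0<\tau<1$. In particular, no SD with $0<\alpha<1$ does.*
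3. *For $0<\alpha<1$ and $\gamma\ne0$, the test formed from the SD with parameters $(\alpha,\gamma/(1-\alpha))$ and its adjoint has no separating weight at all.*

*Proof.* The positive assertions are in Table 1. A $\phi$-divergence has a kernel homogeneous of degree one, so $\ell(w)$ is proportional to $w$. Theorem 3.1 and Lemma 4.1 then give part 1.

For part 2, the kernel $q$ of (3) satisfies, in the limiting cases as well,

$$-q_{uv}=(1+\alpha)(uv)^\gamma M_\gamma(u,v)^{\alpha-2\gamma-1}.$$

Suppose that $Q_{(\alpha,\gamma,\tau)}$ originates from a MAT. Then $q$ is a multiple of some $d_{\tau'}$ with admissible $(\ell,\kappa)$. On the diagonal, (9) shows that $\ell(u)$ is proportional to $u^{1-\alpha}$. This is not affine, so $\kappa=0$. Equation (9) now gives

$$t^\gamma M_\gamma(t,1)^{\alpha-2\gamma-1}=(\tau't+\bar\tau')^{\alpha-1},\qquad t>0.$$

Taking logarithmic derivatives,

$$\gamma+(\alpha-2\gamma-1)\frac{\tau t^{1+\gamma}}{\tau t^{1+\gamma}+\bar\tau}=(\alpha-1)\frac{\tau't}{\tau't+\bar\tau'}.$$

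The right side is not constant, so $0<\tau<1$ and $\gamma\ne-1$. If $\gamma<-1$, letting $t\to\infty$ gives $\gamma=\alpha-1>-1$, which is impossible. So $\gamma>-1$, and letting $t\to0$ gives $\gamma=0$. The SD family is the case $\tau=0$.

For part 3, the test has $m(u,v,0)=M_\gamma$ and $L(u,v,M_\gamma)=\tau\bar\tau q$. At a separating weight, (11) would give

$$M_\gamma-\tau u-\bar\tau v=\kappa\tau\bar\tau q.$$

The left side is homogeneous of degree one and does not vanish identically, while the right side is homogeneous of degree $1+\alpha$. This is a contradiction. ∎

The theorem concerns only the origin of these divergences. It does not affect their validity as divergences or their use in estimation.

**Remark 4.1 (Infinite sample spaces).** The restriction to finite sample spaces matters. Let $S$ be the SD in part 3. Its kernel has

$$a_w=(1+\alpha)\,w^{\alpha-\gamma-1}\,\frac{w^{1+\gamma}-u^{1+\gamma}}{1+\gamma}.$$

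As in (7), for positive densities $g,f\in L^{1+\alpha}(\mu)$ on any sample space,

$$I_\tau(g,f)=\tau\bar\tau\,Q_{(\alpha,\gamma,\tau)}(g,f)+\inf_{p\in\mathcal G}S(M_\gamma,p).$$

If $\gamma\ne0$ and $f\ne g$, no density makes $S(M_\gamma,p)$ zero. The infimum is nevertheless zero when $\mu$ is infinite and $\sigma$-finite, $\alpha>0$ and $-1<\gamma<0$. To see this, form $p$ by spreading the missing mass $1-\int M_\gamma$ uniformly over a set of large measure. Then $p\to M_\gamma$ in $L^{1+\alpha}$, and

$$0\le S(M_\gamma,p)\le\frac1{1+\gamma}\int(p^{1+\alpha}-M_\gamma^{1+\alpha})\,d\mu\to0.$$

In that range the GSD arises as an infimum that is not attained.

### 4.2 Repeating the Construction

We can now answer the closing question of Ghosh and Basu (2018) for regular tests in which the fitted $p$ is a density.

**Theorem 4.3.** *Let $k\ge5$. Consider a sequence of divergences with regular kernels, each originating from a MAT that uses its predecessor as $D_a$ or $D_b$. Up to scale and the order of the arguments, the sequence has at most three distinct terms. The chain KLD $\to$ PD $\to Q_{(0,\gamma,\tau)}$, with $-1<\gamma<0$ and $\gamma\neq-1/2$, has three.*

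*Proof.* Reversing the arguments of $d_\tau$ gives $d_{\bar\tau}$. So, by Theorem 3.1 and Lemma 4.1, an output can be used again only if $d_\tau=a_{\tilde\ell,\tilde\kappa}$ for some weight $\tau$.

Compare (9) with the second formula in (6). The diagonal gives $\tilde\ell=\ell$. The logarithmic derivative in $u$ then gives

$$\tau\,\frac{\ell'(M)+2\kappa}{\ell(M)\Phi'(M)}=\frac{\kappa-\tilde\kappa}{\ell(u)\Phi'(u)}.$$

Putting $u=v$ shows that $\ell'$ is a constant $\sigma$ and that $\tilde\kappa=\kappa-\tau(\sigma+2\kappa)$. There are then two possibilities.

- If $\sigma+2\kappa=0$, then $\tilde\kappa=\kappa$, and the output equals the input.
- Otherwise $\ell\Phi'$ is constant, which means $\kappa=-\sigma\ne0$. Then $\tilde\kappa=-\bar\tau\sigma\ne-\sigma$.

The second possibility can thus occur only at the first step. If the third term is used again, it equals the second, and so do all later terms. In the stated chain, the first two terms are distinct and can be used again, while the third cannot. ∎

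### 4.3 A Three-Parameter Family for Robust Estimation

The last row of Table 1 is a three-parameter family, $Q_{(0,\gamma,\tau)}(g+\epsilon,f+\epsilon)$ with $\epsilon\ge0$, all of whose members with $0<\tau<1$ originate from MATs. The shift $\epsilon$ plays a role similar to that of $\alpha$.

Indeed, $\partial_vd_\tau=(v-u)/\ell(v)+O((v-u)^2)$. Consider a smooth model with score $\mathbf u_\theta$ and nonsingular information. Differentiating the estimating equation gives the influence function at the model,

$$\Big(\sum\omega\,\mathbf u_\theta\mathbf u_\theta^{T}f_\theta\Big)^{-1}\Big[\omega(y)\mathbf u_\theta(y)-\sum\omega\,\mathbf u_\theta f_\theta\Big],\qquad \omega=\frac{f_\theta}{\ell(f_\theta)}=\frac{f_\theta}{f_\theta+\epsilon}.$$

This is the influence function of the minimum GSD estimator, with the weight $f_\theta^\alpha$ replaced by $f_\theta/(f_\theta+\epsilon)$.

## 5 The Correspondence between Tolerances and Weights

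A solution of the weighted problem always solves (1) for the tolerance that it attains (Liu and Lindsay, 2009). Ghosh and Basu (2018) also use the converse for general models, namely that every tolerance is attained by some weight. We show that this converse singles out one family.

Say that **the weights reach all tolerances** if the following holds for some $\mathcal N$. Let $g\in\mathcal N$, let $\mathcal F\subset\mathcal N$ be finite, and let $0<c<\min_{f\in\mathcal F}D_b(g,f)$. Then, for some $\tau\in(0,1)$, some minimizer $(p,f)\in\mathcal G\times\mathcal F$ of $\tau D_a(g,p)+\bar\tau D_b(p,f)$ has $D_b(p,f)=c$.

For such $c$, a solution of (1) lies on the boundary of the tube, because moving $p$ towards $g$ decreases $D_a$. So this property is necessary for recovering (1) from (2).

**Theorem 5.1.** *For a regular test on $k\ge5$ cells, the weights reach all tolerances if and only if, after multiplying $b$ by a positive constant,*

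$$a(u,w)=b(u,w)=\frac{2(u-w)^2}{\big(\sqrt{\ell(u)}+\sqrt{\ell(w)}\big)^2}\tag{20}$$

*for an affine function $\ell$ that is positive on $(0,1)$. For every other regular test the property already fails for a model with two elements.*

Constant $\ell$ gives the squared $L_2$ distance, and $\ell(w)=w$ gives the squared Hellinger distance, each up to scale. The likelihood ratio test with a KLD tube is not of the form (20).

*Proof.* The kernel (20) is $a_{\ell,-\sigma/2}$, for which $\ell\Phi'^2$ is constant. Formulas (6) and (9) then show that $d_\tau=a$ for every $\tau$. By Theorem 2.2, an element $f\in\mathcal F$ closest to $g$ minimizes $I_\tau$ for all weights. By Lemma 2.1, the corresponding value $D_b(p,f)$ moves continuously from $0$ to $D_b(g,f)$ as $\tau$ goes from $0$ to $1$. This proves sufficiency.

Conversely, assume the property for models with two elements. Fix $\tau$ and $g$. For $f\ne g$, let $p$ be the minimizer in (2) and put $C(f)=D_b(p,f)$. The numbers $g_i-f_i$ take both signs, so neither $p=g$ nor $p=f$ satisfies the Lagrange condition. Hence $0<C(f)<D_b(g,f)$. Also $\nabla I_\tau\ne0$, because $b_v(f_i,p_i)$ has the sign of $f_i-p_i$ near the diagonal.

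We claim that $C$ is locally constant on the level sets of $I_\tau(g,\cdot)$. Suppose that $f'$ is close to $f$, lies on the same level set, and has $C(f')\ne C(f)$. Take $\mathcal F=\{f,f'\}$ and choose $c$ strictly between $C(f)$ and $C(f')$. By continuity, $0<c<\min_{\mathcal F}D_b(g,\cdot)$. At the weight $\tau$, the minimizers attain exactly the two values $C(f)$ and $C(f')$. Adding the optimality inequalities at two weights shows that any value of $D_b$ attained at the larger weight is at least any value attained at the smaller one. So $c$ is never attained. This contradiction proves the claim.

By the envelope theorem,

$$\partial_\tau I_\tau=D_a(g,p)-D_b(p,f)=(I_\tau-C)/\tau.$$

This function is also locally constant on the level sets. Hence $\partial_\tau\nabla I_\tau$ is parallel to $\nabla I_\tau$, and the direction of $\nabla I_\tau$ does not depend on $\tau$. Lemma 2.1 gives

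$$\lim_{\tau\to0}\frac{\nabla I_\tau}{\tau}=\nabla D_a(g,f),\qquad \lim_{\tau\to1}\frac{\nabla I_\tau}{\bar\tau}=\nabla D_b(g,f).$$

Both limits are nonzero, so all these gradients are parallel.

Since $D_a$ is additive, (13) now holds at every weight. The proof of Theorem 3.1 therefore applies and gives $a=b=a_{\ell,\kappa}$ after scaling. The kernels $a(u,w)$ and $a(w,u)$ are both regular by (6), and Lemma 4.1 shows that they are proportional, hence equal. By (6), this symmetry means that $\ell\Phi'^2$ is constant, that is, $\ell'+2\kappa=0$. Thus $\ell$ is affine and $\kappa=-\sigma/2$, which is (20). ∎

## 6 Concluding Remarks

On a finite sample space with at least five cells, requiring the fitted element of the tube to be a density leaves two kinds of regular tests that generate additive divergences at more than one weight. In Bregman tests the mass constraint is satisfied automatically. In shifted power tests it only changes the criterion by an increasing transformation. Within the GSD family with $\alpha<1$, these two kinds account for the slices $\gamma=0$ and $\alpha=0$, which meet in the GKL family.

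Several cases remain open. Our proof uses five cells and analytic kernels, and we do not know whether four cells or finitely many derivatives suffice. Remark 4.1 shows that a classification on spaces of infinite measure must allow for escaping mass. Finally, Theorem 5.1 concerns all finite models at once. It would be useful to know for which particular models, such as log-linear ones, the weights of a given test reach every tolerance.
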